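# Optimal Polynomial-Time Competitive Ratios for Online Generalized Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Generalized Maximum Coverage Problem (GMC) with budgets that arrive online, a model of frame-by-frame OFDMA scheduling. Every budget has its own bins, and every element is credited once, with the largest profit for which it was selected. The previously known polynomial-time competitive ratio is $\frac{2e-1}{e-1}+\epsilon\simeq 2.582$. Let $r=\sqrt{e/(e-1)}$. For every fixed $\epsilon>0$ we give two polynomial-time algorithms: a deterministic one with ratio $1+r+\epsilon\simeq 2.258$, and a randomized one with ratio $1+\frac{1}{r(2-r)}+\epsilon\simeq 2.071$ against an oblivious adversary. The first constant is optimal unless P = NP, and the second is optimal unless NP = RP. The deterministic result extends to any monotone submodular objective, given by a value oracle, with one knapsack constraint per round.

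**Keywords:** maximum coverage, online algorithms, hardness of approximation

## 1 Introduction

Cohen and Katzir [5] close their paper on GMC with an extension to several budgets. We consider this extension when the budgets are revealed one at a time, and call it *Online GMC*:

**Instance:** A set $\mathbb E$ of elements and a sequence of *frames*. Each frame has a budget $L$ and its own bins. A bin $b$ has a weight $W(b)\ge0$. A *pair* $(b,i)$, where $i\in\mathbb E$, has a profit $P(b,i)\ge 0$ and a weight $W(b,i)\ge0$.

**Objective:** For each frame, choose a feasible selection before the next frame is revealed. A *selection* $S$ is a set of pairs. Its weight $W(S)$ is the total weight of its pairs and of the bins they use, and it is *feasible* if $W(S)\le L$. The goal is to maximize the profit of the union of all chosen selections, where $P(S)=\sum_{i}\max_{(b,i)\in S}P(b,i)$ and an empty maximum is $0$.

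Note that an element may be selected again in a later frame, but then only the increase in its profit is gained. This is the free disposal convention of [10], and it plays no role when each element has a single profit value. An algorithm is *$c$-competitive* if, on every fixed sequence of frames, the offline optimum is at most $c$ times its expected profit. Throughout the paper,

$$\theta=1-\tfrac1e,\qquad r=\theta^{-1/2}\simeq1.25777,\qquad \gamma=\frac1{r(2-r)}\simeq1.07117 .$$

| Polynomial-time algorithms | Previous upper bound | Previous lower bound | Threshold (this paper) |
|---|---|---|---|
| Deterministic | $2.582$ [5, 6] | $2$ [13] | $1+r\simeq2.258$, if P ≠ NP |
| Randomized | $2.582$ [5, 6] | $2$ [13] | $1+\gamma\simeq2.071$, if NP ≠ RP |

Figure 1: Competitive ratios for Online GMC, up to an arbitrarily small $\epsilon$.

A single frame can be approximated within $\frac e{e-1}+\epsilon$ [5]. This extends the result of [14] for Budgeted Maximum Coverage, and it is optimal unless P = NP [9]. Applying an $\alpha$-approximation to each frame in turn, with residual profits, gives the ratio $\alpha+1$ [4, 6, 11]. This is the source of the bound $\frac{2e-1}{e-1}+\epsilon$ in [5].

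On the negative side, Kapralov, Post and Vondrák [13] rule out a ratio below $2$, unless NP = RP, for online welfare maximization with coverage valuations. That problem is a special case of ours in which every bin fills its frame. The online problem of [16] is different, since its sets compete for a single budget.

Offline, the multi-budget problem is a separable assignment problem [12]. The best published ratio that we know for it is $1/(1-e^{-\theta})+\epsilon\simeq2.134$, which follows from [3] and [5]. Our randomized algorithm improves on this ratio although it works online.

In the OFDMA application of [5], the elements are packets and the bins are transmission profiles. The base station must fill each frame without knowing future packets or channel conditions, so the problem it faces is online. Our results show that it should not simply use the most profitable selection it can find. To reach the optimal ratio, it must sometimes give up profit in the current frame.

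The main idea is to judge a selection by the profit that it *leaves available* to other selections, relative to the profit that it takes. The deterministic algorithm controls this quantity by local search. The randomized algorithm lets fractional selections pool their low-profit parts, and occasionally spends a whole frame on the pool.

Several tools are borrowed. Residual profits and the enumeration of profitable bins and pairs come from [5]. Rounding with probabilities $1-e^{-x}$ is used in [8]. Our randomized lower bound follows [13] in combining Feige's gap with random deactivation. A reduction to a static minimax problem also appears, for a different online model, in [7].

Section 2 presents the deterministic algorithm, and Section 3 implements its subroutine. Section 4 presents the randomized algorithm. Section 5 proves the matching lower bounds, and Section 6 treats submodular objectives and concludes.

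## 2 A Deterministic Algorithm for Online GMC

The function $P$ is monotone and submodular. We write $P_S(O)=P(S\cup O)-P(S)$ for the residual profit of $O$ given $S$.

**Definition 1 (stability)** *A feasible selection $S$ of a frame, possibly random, is $c$-stable if $\mathbf E\,P_S(O)\le c\cdot\mathbf E\,P(S)$ for every fixed feasible selection $O$ of that frame.*

The first lemma reduces the online problem to a single frame.

**Lemma 1** *A polynomial-time algorithm for finding $c$-stable selections yields a polynomial-time $(1+c)$-competitive algorithm. The latter is deterministic if the former is.*

**Proof:** Let $T_j$ be the union of the first $j$ chosen selections. When frame $j$ arrives, subtract from each $P(b,i)$ the profit already credited to $i$, truncating at $0$. The profit function of the frame becomes $P_{T_{j-1}}$. Choose a $c$-stable selection for it.

Let $O_1,\dots,O_k$ be an offline optimum. By monotonicity and submodularity, its profit is at most $P(T_k)+\sum_jP_{T_j}(O_j)$. Stability, applied conditionally on $T_{j-1}$, gives $\mathbf E\,P_{T_j}(O_j)\le c\,\mathbf E[P(T_j)-P(T_{j-1})]$. Summing over $j$ proves the lemma. ■

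Until Section 5 we consider one frame, with $m$ elements and $n$ bins. We delete the pairs that have zero profit or are infeasible on their own. Let $P^*$ be the largest profit of a feasible selection. The case $P^*=0$ is trivial. Otherwise we use the algorithm of [5] to scale the profits so that $\frac12\le P^*\le1$.

It then suffices to achieve stability up to an additive error:

$$\mathbf E\,P_S(O)\le c\,\mathbf E\,P(S)+\epsilon'\quad\text{for every feasible }O. \tag{1}$$

Indeed, suppose that $c\le1.3$ and $\epsilon'\le0.01$. Applying (1) to an optimal $O$ gives $\frac12\le(1+c)\mathbf E\,P(S)+\epsilon'$. Hence $\mathbf E\,P(S)\ge\frac15$, and $S$ is $(c+5\epsilon')$-stable.

The algorithm stores its selection in a form that can be cut and recombined. Let $\epsilon>0$ be a small constant.

**Definition 2 (labelled selection)** *A labelled selection over $T$ is a family of selections, called parts, with non-negative labels. At most one part is the head. The others are pieces, and their labels are at most $\epsilon$. For every subfamily, the value of $P_T$ on its union must be at least the sum of its labels. The weight of the family is the sum of the weights of its parts.*

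We omit "over $T$" when $T=\emptyset$, and we identify a family with its union when evaluating $P$. We use three simple facts.

- By submodularity, listing parts in any order and labelling them by their successive residual profits satisfies the subfamily condition.
- If $S$ is a labelled selection, any of its parts can be combined with a labelled selection over $S$, provided that at most one head is kept. This also follows from submodularity.
- Suppose a list $Z$ of pieces has total label $h$ and weight $w$. For $\sigma\in[0,1]$, let $Z[\sigma]$ be its longest prefix of weight at most $\sigma w$, in non-increasing order of label per weight. Pieces of weight zero come first. Then $Z[\sigma]$ has total label at least $\sigma h-\epsilon$, and $Z[1]=Z$.

**Definition 3 (offer)** *An offer against $S$ consists of non-negative numbers $A,X,Q$ with $X\le2$ and $P_S(O)\le A+X$ for every feasible $O$, together with two procedures. For $t,\lambda\in[0,1]$, they return labelled selections over $S$ as follows:*

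- *$\mathrm{Tail}(t)$ has no head, weight at most $tQ$, and total label at least $(1-e^{-t})X-\epsilon$.*
- *$\mathrm{Full}(t,\lambda)$ has weight at most $L-(1-t)Q$. The labels of its pieces, plus $\lambda$ times the label of its head, sum to at least $\lambda A+(1-e^{-t})X-\epsilon$.*

Offers are computed by a deterministic polynomial-time subroutine ALG1, described in Section 3. Fix $0<\kappa\le\frac1{500}$ and set $\epsilon=\kappa^2/4$. For the current labelled selection $S$, let $p$ be its total label and $Z$ its list of pieces. Let $h$ and $w$ be the total label and the weight of $Z$.

**Algorithm 1**

1. Compute an offer against $\emptyset$. Set $U\leftarrow A+X$ and $S\leftarrow\mathrm{Full}(1,\theta)$.
2. Repeat:
   - (a) Compute an offer $(A,X,Q)$ against $S$. If $\min(U,A+X)\le rp$, return $S$.
   - (b) Choose $\sigma,\sigma'\in[0,1]$ with $\sigma Q=\sigma'w$ and $\max(\sigma,\sigma')=1$.
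   - (c) If $\sigma X\ge\sigma'h+2\kappa$, replace $Z$ by $Z[1-\kappa\sigma']$ together with $\mathrm{Tail}(\kappa\sigma)$.
   - (d) Otherwise, replace $S$ by $Z[\sigma']$ together with $\mathrm{Full}(1-\sigma,1)$, and return this new $S$ if $\sigma=1$.

Since $\sigma Q=\sigma'w$, both updates keep the weight at most $L$. The next lemma shows that the search makes steady progress while keeping a large share of its profit in the pieces.

**Lemma 2** *At the start of every iteration,*

$$\theta p+(1-\theta)h\ge\theta U-\epsilon. \tag{2}$$

*An iteration that does not return increases $p$ by at least $\kappa^2/2$ and does not decrease $h$.*

**Proof:** The guarantee of $\mathrm{Full}(1,\theta)$ is exactly (2). The second assertion preserves (2), so it suffices to prove that assertion assuming (2).

In step 2(c), $p$ and $h$ change by the same amount. As $X\le2$, this amount is at least

$$(1-e^{-\kappa\sigma})X-\kappa\sigma'h-2\epsilon\ \ge\ \kappa(\sigma X-\sigma'h)-\kappa^2-2\epsilon\ \ge\ \kappa^2/2 .$$

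Now consider step 2(d) with $\sigma<1$. Then $\sigma'=1$, so all the old pieces are kept and $h$ does not decrease. Since $h\le p$ and $U\ge P^*\ge\frac12$, inequality (2) gives $p\ge0.31$. Put $y=rp$. Step 2(a) did not return, so $U>y$, and (2) also gives

$$h\ge(e-1)(r-1)p-e\epsilon\ge0.442p-e\epsilon\ge y/3 .$$

The new total label satisfies $p'\ge h+A+(1-e^{\sigma-1})X-\epsilon$. Since $A+X>y$, there is $\mu\in[0,1]$ with $X\ge\mu y$ and $A\ge(1-\mu)y$. Therefore

$$p'\ge h+y(1-\mu e^{\sigma-1})-\epsilon .$$

Let $\xi=\max(\sigma\mu,\frac13)$. From $\mu\le e^{\mu-1}\le e^{\sigma(\mu-1)}$ we get $\mu e^{\sigma-1}\le e^{\xi-1}$. The test in step 2(c) failed, so $h\ge\sigma\mu y-2\kappa$, and hence $h\ge\xi y-2\kappa$. The function $1+\xi-e^{\xi-1}$ increases on $[0,1]$. Thus

$$p'\ \ge\ rp\left(\tfrac43-e^{-2/3}\right)-2\kappa-\epsilon\ \ge\ 1.03p-3\kappa\ \ge\ p+\kappa .\qquad■$$

**Theorem 1** *For every fixed $\epsilon>0$, Online GMC has a deterministic polynomial-time $(1+r+\epsilon)$-competitive algorithm.*

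**Proof:** We always have $p\le P(S)\le1$, so Algorithm 1 returns after $O(1/\kappa^2)$ iterations. If it returns in step 2(a), then every feasible $O$ satisfies $P_S(O)\le\min(U,A+X)\le rP(S)$.

Suppose that it returns a selection $S'$ in step 2(d). Then $\sigma=1$ and $\sigma'h>X-2\kappa$. Hence

$$P(S')\ge\sigma'h+A-2\epsilon\ge A+X-3\kappa\ge rp-3\kappa .$$

By (2), $p\ge\theta U-\epsilon$. As $r^2\theta=1$, we obtain $rP(S')\ge U-4\kappa\ge P_{S'}(O)-4\kappa$ for every feasible $O$.

In both cases (1) holds with $c=r$ and $\epsilon'=4\kappa$. The theorem follows from Lemma 1 by taking $\kappa$ small enough. ■

## 3 Implementation and Run-Time Analysis

We now construct ALG1 from a relaxation and a rounding procedure, both of which are used again in Section 4.

We first express profit as weighted coverage. Let $0<p_1<p_2<\dots$ be the distinct profits of the pairs of an element $i$, and let $p_0=0$. For each $j\ge1$, create a *layer* of mass $p_j-p_{j-1}$, covered by the pairs $(b,i)$ with $P(b,i)\ge p_j$.

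For a vector $u$ indexed by layers, $\langle u\rangle$ denotes the mass-weighted sum of its entries. Products and exponentials of such vectors are taken entrywise. If $1_S$ indicates the layers covered by $S$, then

$$P(S)=\langle1_S\rangle,\qquad P_S(O)=\langle(1-1_S)1_O\rangle,\qquad\langle1\rangle\le m .$$

Let $\delta=\epsilon^3/1000$. A *block* is a selection that uses one bin and has profit at most $\delta$. Vectors indexed by blocks are stored by listing their support.

Let $a$ be a non-negative vector on pairs and $x$ a non-negative vector on blocks. We put $W(a)=\sum a_{b,i}W(b,i)$ and $W(x)=\sum_Ix_IW(I)$, so each block pays for its own bin. We also view $a$ and $x$ as layer vectors, by summing for each layer the entries that cover it.

**Definition 4 (plan)** *A plan $(B,a,x)$ consists of a set $B$ of open bins, a non-negative vector $a$ on their pairs, and a non-negative vector $x$ on blocks, such that:*

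- *$\sum_ba_{b,i}+\sum_{I\text{ contains }i}x_I\le1$ for every element $i$;*
- *$a_{b,i}\in\{0,1\}$ whenever $P(b,i)>\delta$;*
- *$\langle a+x\rangle\le1$ and $W(B)+W(a)+W(x)\le L$, where $W(B)=\sum_{b\in B}W(b)$.*

Lemma 3 shows that plans give a tractable relaxation.

**Lemma 3** *In time polynomial in the input length and $(mn)^{1/\delta}$, one can construct an extended formulation of a polytope $\mathcal Y$ of layer vectors with two properties. First, $1_O\in\mathcal Y$ for every feasible $O$. Second, from any point of the formulation one can efficiently write its image $y\in\mathcal Y$ as a convex combination of vectors $a+x$ of plans.*

**Proof:** Enumerate a set $B$ of at most $2/\delta$ bins, and a set $F$ of at most $1/\delta$ pairs in these bins with profits above $\delta$. For each choice, take variables $s_{b,i}\in[0,1]$ for all pairs and $o_b\in[0,1]$ for $b\notin B$, subject to these constraints:

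- For $b\in B$ and $P(b,i)>\delta$: $s_{b,i}=1$ if $(b,i)\in F$, and $s_{b,i}=0$ otherwise.
- For $b\notin B$: $s_{b,i}\le o_b$; $s_{b,i}=0$ if $P(b,i)>\delta/2$; and $\sum_iP(b,i)s_{b,i}\le\delta o_b/2$.
- $\sum_bs_{b,i}\le1$ for all $i$; $\langle s\rangle\le1$; and $W(B)+\sum_{b\notin B}W(b)o_b+W(s)\le L$.

Let $\mathcal Y$ be the convex hull of the resulting layer vectors $s$, over all choices. The standard formulation for a union of polytopes [1] describes $\mathcal Y$ and exhibits the convex combination.

Given a feasible $O$, keep only one most profitable pair for each element. Let $B$ consist of the bins that then contribute more than $\delta/2$, and let $F$ consist of the pairs of profit above $\delta$. Since $P(O)\le1$, this choice is enumerated. Hence $1_O\in\mathcal Y$.

It remains to convert a solution for one choice into a plan. Let $a$ be the restriction of $s$ to $B$. For $b\notin B$ with $o_b>0$, the vector $(s_{b,i}/o_b)_i$ lies in the polytope $\{0\le v\le1:\sum_iP(b,i)v_i\le\delta/2\}$, taken over the pairs of profit at most $\delta/2$. Write it as a convex combination of at most $m+1$ vertices.

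A vertex has at most one fractional coordinate, so it is a convex combination of at most two $0/1$ vectors of profit at most $\delta$. These vectors are blocks. Multiplying their coefficients by $o_b$ defines $x$. This preserves the layer vector and does not increase the weight. ■

Lemma 4 rounds a plan, possibly with additional blocks $z$, without exceeding its fractional weight.

**Lemma 4** *Let $(B,a,x)$ be a plan, $z$ a non-negative vector on blocks, $u$ a layer vector with entries in $[0,1]$, and $t,\lambda\in[0,1]$. Suppose that $L'=W(B)+W(a)+tW(x)+W(z)\le L$. In deterministic polynomial time one can find a set $H$ of pairs in the support of $a$ and a list $Y$ of blocks such that $W(H)+\sum_{I\in Y}W(I)\le L'$ and*

$$\big\langle u\,(\lambda1_{H\cup Y}+(1-\lambda)1_Y)\big\rangle\ \ge\ \big\langle u\,(1-e^{-tx-z}+\lambda ae^{-z})\big\rangle-\epsilon. \tag{3}$$

**Proof:** Replacing $x$ by $tx$, assume that $t=1$. Treat the blocks of $x$ and of $z$ as distinct copies. Pairs with $a_{b,i}=1$ are *fixed* and always enter $H$. The other pairs in the support of $a$ are *fractional*, and have profit at most $\delta$.

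Let $R$ be $L'$ minus the weight of $B$ and of the fixed pairs. If $R=0$, take everything in the supports. This satisfies (3) because $a\le1-x\le e^{-x}$. Otherwise scale the weights so that $R=1$, and set $\zeta=\epsilon/5$ and $d=\delta/\zeta$.

*Cleaning.* Perform three deletions.

1. Delete every fractional pair with $P(b,i)<\zeta W(b,i)$. Let $w_i=\sum_ba_{b,i}W(b,i)$, summed over the remaining fractional pairs.
2. From each block of $x$, delete every pair with $P(b,i)<\zeta w_i$.
3. Delete every block with $P(I)<\zeta W(I)$.

In each layer, the expression $1-e^{-x-z}+\lambda ae^{-z}$ is $1$-Lipschitz in each of $a,x,z$. So the first and third deletions together reduce the right side of (3) by at most $\zeta$, and the second by at most $\zeta\sum_iw_i\le\zeta$. Afterwards every block and every fractional pair has weight at most $d$. Moreover, $\sum_{i\text{ in }I}w_i\le d$ for every block $I$ of $x$.

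*Sampling.* Put each block into $Y$ independently, with probability $1-e^{-x_I}$ or $1-e^{-z_I}$. Let $N_i$ be the event that no drawn block of $x$ contains $i$. By Definition 4, $\Pr[N_i]\ge\max(1/e,\sum_ba_{b,i})$.

Independently, each element $i$ nominates at most one pair, choosing $(b,i)$ with probability $a_{b,i}/\Pr[N_i]$. The nominated pair enters $H$ if $N_i$ occurs. A layer is then covered by $Y$ with probability $1-e^{-x-z}$, and by $H$ but not $Y$ with probability $ae^{-z}$. Thus the left side $\Psi$ of (3) has expectation $\langle u(1-e^{-x-z}+\lambda ae^{-z})\rangle$.

*Variance.* Let $\omega$ be the total weight of the drawn blocks and the chosen fractional pairs. Then $\mathbf E\,\omega\le1$. Given the blocks, the elements act independently, so the expected conditional variance of $\omega$ is at most $\sum a_{b,i}W(b,i)^2\le d$, where the sum is over fractional pairs.

Flipping the outcome of one block $I$ changes the conditional mean of $\omega$ by at most $D_I$. Here $D_I=W(I)$ for a block of $z$, and $D_I=\max(W(I),3\sum_{i\text{ in }I}w_i)$ for a block of $x$. We have $D_I\le3d$ and $\sum_I\Pr[I\in Y]D_I\le3$. By the Efron–Stein inequality [2], the variance of the conditional mean is at most $\sum_I\Pr[I\in Y]D_I^2\le9d$. Hence $\operatorname{Var}\omega\le10d$.

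*Derandomization.* The variable $\Xi=\Psi-(\omega-\mathbf E\,\omega)^2/\zeta$ is a linear combination of polynomially many indicators. Each of them indicates a conjunction of conditions on the independent draws and nominations. The method of conditional expectations therefore finds an outcome with $\Xi\ge\mathbf E\,\Psi-10\delta/\zeta^2$.

*Trimming.* Suppose that $\omega>1$. Charge each layer's contribution to $\Psi$ to a block of $Y$ covering it, or to its pair in $H$ if there is no such block. Each block and each fractional pair receives at most $\delta$. Sort them by non-increasing charge per weight, with those of weight zero first, and keep the longest prefix of weight at most $1$.

The result is feasible, so this prefix has charge at most $P^*\le1$. The first discarded object therefore has density at most $1+\delta\le2$, and the objects after it weigh less than $\omega-1$ in total. So $\Psi$ drops by at most

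$$\delta+2(\omega-1)\le\delta+\zeta+(\omega-\mathbf E\,\omega)^2/\zeta .$$

Whether or not trimming is needed, the final value is at least $\Xi-\delta-\zeta$. The total loss is at most $3\zeta+\delta+10\delta/\zeta^2<0.9\epsilon$. The remaining slack covers rounding the drawing probabilities down to polynomially many bits. ■

**Corollary 1** *For fixed $\epsilon$, ALG1 and its two procedures can be implemented in deterministic polynomial time.*

**Proof:** Given $S$, put $u=1-1_S$ and maximize $\langle uy\rangle$ over $\mathcal Y$. Lemma 3 yields a plan with $\langle u(a+x)\rangle\ge P_S(O)$ for every feasible $O$. Set $A=\langle ua\rangle$, $X=\langle ux\rangle\le1$ and $Q=W(x)$.

For $\mathrm{Full}(t,\lambda)$, apply Lemma 4 with $z=0$. The blocks of $Y$ are the pieces and $H$ is the head. Label them by successive residual profits given $S$, with $H$ last. The left side of (3) is then the quantity required in Definition 3. The required bound follows because $1-e^{-tx}\ge(1-e^{-t})x$ for $x\in[0,1]$. For $\mathrm{Tail}(t)$, do the same with $B=\emptyset$ and $a=0$. ■

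The enumeration in Lemma 3 dominates the running time. For a frame of encoding length $N$, one call takes $N^{O(1/\epsilon^3)}$ time, and Algorithm 1 makes a constant number of calls.

## 4 Improving the Ratio by Randomization

We now construct a $(\gamma+O(\epsilon))$-stable random selection. We view the task as a game in which an opponent picks $y\in\mathcal Y$ and we answer with a selection. Our answers are computed by a subroutine ALG2, which returns a feasible $S$ with

$$\langle y(1-1_S)\rangle\le\gamma P(S)+3\epsilon. \tag{4}$$

The opponent is simulated by the standard follow-the-regularized-leader rule [17]. Let $K=m/\epsilon$ and $T=\lceil m/\epsilon^2\rceil$.

**Algorithm 2**

1. $G_0\leftarrow0$.
2. For $j=1,\dots,T$:
   - (a) Let $y_j$ maximize $\langle yG_{j-1}\rangle-K\langle y^2\rangle$ over $\mathcal Y$.
   - (b) $S_j\leftarrow\mathrm{ALG2}(y_j)$ and $G_j\leftarrow G_{j-1}+1-1_{S_j}$.
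3. Return one of $S_1,\dots,S_T$ uniformly at random.

Step 2(a) is a convex quadratic program, so it can be solved in polynomial time [15].

To construct ALG2, write $y$ as the mean of a random plan. Rounding each plan separately could lose a factor $\theta$. Instead, each plan exchanges part of its blocks for an equal weight of the *average* block vector. With a small probability, we spend the entire budget on this average. Lemma 5 analyzes the effect on one layer.

Let $\eta=\gamma-1=\gamma(r-1)^2\simeq0.07117$, and define the concave function $\psi(s)=\gamma s/(\gamma+s)$. We need two inequalities:

$$\psi(s)\le\theta(s+\eta)\ \ (s\ge0),\qquad\quad\psi'(s)=(1+s/\gamma)^{-2}\le e^{-s}\ \ (0\le s\le1). \tag{5}$$

The first follows from Cauchy–Schwarz, since $(s+\eta)(\gamma+s)\ge s(\sqrt\gamma+\sqrt\eta)^2=s\gamma/\theta$. The second says that $e^{s/2}\le1+s/\gamma$. This holds at $s=0$ and $s=1$, and hence between them by convexity.

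**Lemma 5** *Let $a,x,c$ be arbitrarily dependent random variables in $[0,1]$, with $s=\mathbf E\,x$ and $C=\mathbf E\,c>0$. Then*

$$\eta\,(1-e^{-s/C})+\mathbf E\left[1-e^{-(1-C)x-cs}+ae^{-cs}\right]\ \ge\ \psi(s+\mathbf E\,a).$$

**Proof:** By (5) and concavity, $\mathbf E[ae^{-cs}]\ge\psi'(s)\,\mathbf E\,a\ge\psi(s+\mathbf E\,a)-\psi(s)$. We may therefore assume that $a=0$.

Put $t=1-C$ and $\tau=1-e^{-t}$. The function $1-e^{-tx-cs}$ is concave in $x$ and in $c$. So randomly rounding $x$ and $c$ to $\{0,1\}$, preserving their conditional means, does not increase its expectation. For $0/1$ variables the expectation equals

$$C(1-e^{-s})+\tau s-\tau(1-e^{-s})\Pr[x=c=1].$$

This is smallest when $\Pr[x=c=1]=\min(s,C)$. It therefore suffices to prove $J(s)\ge\psi(s)$ on $[0,1]$, where

$$J(s)=\eta(1-e^{-s/C})+\begin{cases}s(1-e^{-t-s})+(C-s)(1-e^{-s}),&s\le C,\\ C(1-e^{-t-s})+(s-C)\tau,&s\ge C.\end{cases}$$

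*Case 1: $s\le C$.* Let $\mu=\eta/C\ge\eta$ and $\phi(v)=(1-e^{-v})/v$, with $\phi(0)=1$. The function $\phi$ is convex. Its reciprocal $\frac v2+\frac v2\coth\frac v2$ is also convex, and is at most $1+\frac v2+\frac{v^2}{12}$. We have

$$J(s)=s\big[\mu\,\phi(s/C)+(t+s)\phi(t+s)+(C-s)\phi(s)\big].$$

The three coefficients sum to $1+\mu$. By Jensen's inequality, $J(s)\ge s(1+\mu)\phi(v(s))$, where

$$v(s)=\frac{\mu s/C+t^2+(2t+C)s}{1+\mu}.$$

So it is enough to show that $1/\phi(v(s))\le(1+\mu)(1+s/\gamma)$. The left side is convex in $s$ and the right side is affine, so we check only the endpoints.

At $s=C$ we have $v=1$, and the claim is the first inequality of (5). At $s=0$ we have $v=t^2/(1+\mu)$. Since $C(1-C)^2\le\frac4{27}$, we get $t^2\le\frac{4\mu}{27\eta}\le2.082\mu$. Therefore

$$\frac v2+\frac{v^2}{12}\le\mu\cdot\frac{1.041+0.362\mu}{1+\mu}\le\mu ,$$

where the last step uses $\mu\ge0.07$.

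*Case 2: $C\le s\le0.45$.* Let $d=s-C$. Using $1-e^{-d/C}\ge d/s$ and $1-e^{-d}\ge d-d^2/2$,

$$\begin{aligned}e\,\big(J(s)-\theta(s+\eta)\big)&=\eta(1-e^{-d/C})+C(1-e^{-d})-d(e^C-1)\\&\ge d\left[\frac\eta s-\left(e^C-1-C+\frac{C(s-C)}2\right)\right].\end{aligned}$$

The expression in the inner parentheses increases with $C$, so it is at most $e^s-1-s$. For $s\le0.45$ we have $s(e^s-1-s)<0.054<\eta$. Hence $J(s)\ge\theta(s+\eta)\ge\psi(s)$.

*Case 3: $s\ge\max(C,0.45)$.* Here $\psi'(s)\le\min(\frac12,e^{-s})$. Also $(1-\tau)t\le\tau$, because $t\le e^t-1$. Thus

$$J'(s)-\psi'(s)\ \ge\ \tau+(1-\tau)(1-t)\psi'(s)-\psi'(s)\ \ge\ \tau\,(1-2\psi'(s))\ \ge\ 0 .$$

By the previous cases $J\ge\psi$ at $\max(C,0.45)$, so $J\ge\psi$ beyond this point as well. ■

**Lemma 6** *For fixed $\epsilon$, ALG2 can be implemented in deterministic polynomial time.*

**Proof:** By Lemma 3, $y=\mathbf E[a+x]$ for a random plan $(B,a,x)$ with explicit polynomial support. Let $\bar x=\mathbf E\,x$, as a vector on blocks. For each plan put $c=W(x)/L$, except that we put $c=1$ for all plans if $W(\bar x)=0$. Let $C=\mathbf E\,c>0$.

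Apply Lemma 4 with $u=(\gamma+y)/3$ and $\lambda=1$ to the following candidates:

- every plan in the support, with $t=1-C$ and $z=c\bar x$;
- the empty plan, with $z=\bar x/C$.

A candidate of the first kind has the weight of its plan, since $(1-C)W(x)+cW(\bar x)=W(x)$. The last candidate has weight at most $L$.

Give the last candidate probability $\eta/\gamma$, and give each plan its original probability divided by $\gamma$. By Lemma 5, applied to every layer, the average of the right sides of (3) is at least

$$\langle u\,\psi(y)\rangle/\gamma-\epsilon=\langle y\rangle/3-\epsilon .$$

Return the rounded selection $S=H\cup Y$ that maximizes $\langle u1_S\rangle$. It satisfies $\langle(\gamma+y)1_S\rangle\ge\langle y\rangle-3\epsilon$, which is (4). ■

**Theorem 2** *For every fixed $\epsilon>0$, Online GMC has a randomized polynomial-time algorithm that is $(1+\gamma+\epsilon)$-competitive against an oblivious adversary.*

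**Proof:** Let $g_j=1-1_{S_j}$ and $\Phi_j=\max_{y\in\mathcal Y}(\langle yG_j\rangle-K\langle y^2\rangle)$, so that $\Phi_0=0$. By the optimality of $y_j$, every $y\in\mathcal Y$ satisfies

$$\langle yG_{j-1}\rangle-K\langle y^2\rangle\le\Phi_{j-1}-K\langle(y-y_j)^2\rangle .$$

Moreover, $\langle(y-y_j)g_j\rangle-K\langle(y-y_j)^2\rangle\le\langle g_j^2\rangle/(4K)\le\epsilon$. Together with (4), these inequalities give

$$\Phi_j\le\Phi_{j-1}+\langle y_jg_j\rangle+\epsilon\le\Phi_{j-1}+\gamma P(S_j)+4\epsilon .$$

For a feasible $O$ we have $1_O\in\mathcal Y$ and $\langle1_O^2\rangle\le1$. Therefore

$$\sum_jP_{S_j}(O)=\langle1_OG_T\rangle\le\Phi_T+K\le\gamma\sum_jP(S_j)+5\epsilon T .$$

So the output of Algorithm 2 satisfies (1) with $c=\gamma$ and $\epsilon'=5\epsilon$. The theorem follows from Lemma 1 after rescaling $\epsilon$. ■

## 5 Matching Lower Bounds

We use the following theorem of Feige [9]. For every fixed $\delta>0$, given subsets of an $N$-point universe $U$ and an integer $k$, it is NP-hard to distinguish between two cases:

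- **Yes:** some $k$ sets cover $U$.
- **No:** any $k$ sets cover at most $(\theta+\delta)N$ points.

A union of at most $k$ of the sets is *exceptional* if it has more than $(\theta+\delta)N$ points. Finding one certifies that we are not in the No case.

In this section $\delta$ is a sufficiently small constant depending on $\epsilon$, and $O(\cdot)$ hides absolute constants. By duplicating points we may assume that $N\ge1/\delta$. In both reductions all profits are $1$. A bin *accepts* some elements at weight $0$, and its other pairs weigh more than the budget. The bounds therefore hold even when every frame is an instance of Budgeted Maximum Coverage with unit profits.

**Theorem 3** *Unless P = NP, no deterministic polynomial-time algorithm for Online GMC is $(1+r-\epsilon)$-competitive for a fixed $\epsilon>0$, even with two frames.*

**Proof:** Add a set $D$ of $\lfloor\sqrt\theta N\rfloor$ new elements to $U$. The first frame has budget $k$. It has a bin of weight $1$ accepting each given set, and a bin of weight $k$ accepting $D$. Let $V$ be the set of elements that the algorithm selects. The second frame has one affordable bin, which accepts exactly $V$. The algorithm's total profit is $|V|$.

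Consider a Yes instance. If $V\subseteq D$, the optimum is at least $N+|V|\ge(1+r)|V|$. If $V\subseteq U$ and $|V|\le(\theta+\delta)N$, the optimum is at least $|D|+|V|\ge(1+r-O(\delta))|V|$. In both cases the optimum is positive. Hence a $(1+r-\epsilon)$-competitive algorithm finds an exceptional union on every Yes instance, and so decides the gap problem. ■

The same construction explains why profit must be sacrificed. Take $|D|=\lceil(\theta+2\delta)N\rceil$. An algorithm that always does at least as well as the best single bin must then select $D$ or find an exceptional union. Unless P = NP, a deterministic polynomial-time algorithm of this kind cannot beat $1+1/\theta=\frac{2e-1}{e-1}$.

An oblivious adversary cannot react to $V$, so for randomized algorithms we use a product construction.

**Theorem 4** *Unless NP = RP, no randomized polynomial-time algorithm for Online GMC is $(1+\gamma-\epsilon)$-competitive for a fixed $\epsilon>0$. This holds against an oblivious adversary, with a number of frames that depends only on $\epsilon$.*

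**Proof:** Let $\Omega$ be the disjoint union of $U$ and sets $D_1,\dots,D_M$ of size $\lfloor\sqrt\theta N\rfloor$, where $M\ge1/\delta$ is a constant power of two. Let $q=\gamma(r-1)\simeq0.276$. From $\gamma-1=\gamma(r-1)^2$ we obtain

$$q+(1-q)\sqrt\theta=\gamma\sqrt\theta .$$

Let $R$ be a random set that equals $U$ with probability $q$, and is a uniformly random $D_i$ otherwise. For sampling, $q$ may be replaced by a dyadic rational within $\delta$.

We claim that

$$\mathbf E\,|V\cup R|\ge(1+\gamma-O(\delta))\,|V| \tag{6}$$

whenever $V$ is some $D_i$, or a subset of $U$ of size at most $(\theta+\delta)N$. For $V=D_i$,

$$\mathbf E\,|V\cup R|/N\ge\sqrt\theta+q+(1-q)\sqrt\theta-O(\delta)=(1+\gamma)\sqrt\theta-O(\delta).$$

For $V\subseteq U$ of size $vN$, with $0<v\le\theta+\delta$,

$$\frac{\mathbf E\,|V\cup R|}{|V|}\ge\frac{\gamma\sqrt\theta-O(\delta)}{v}+1-q-O(\delta)\ge\gamma r+1-q-O(\delta)=1+\gamma-O(\delta).$$

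This proves (6).

Draw independent copies $R_1,\dots,R_T$ of $R$, where $T$ is a constant chosen below. The elements are the tuples $\omega\in\Omega^T$. A tuple is *alive* in frame $j$ if $\omega_l\notin R_l$ for all $l<j$.

Frame $j$ has budget $k$, a bin of weight $1$ for each given subset of $U$, and a bin of weight $k$ for each $D_i$. The bin of a set accepts the alive tuples whose $j$-th coordinate belongs to that set. The whole sequence is generated in polynomial time, independently of the algorithm. We measure profit as a fraction of $|\Omega|^T$.

In a Yes instance, an offline solution can open bins whose sets have union $R_j$ in frame $j$. It misses only the tuples with $\omega_j\notin R_j$ for all $j$. Since $|R_j|/|\Omega|\ge\frac1{2(M+1)}$, a constant $T$ makes the optimum at least $1-\delta$.

Let $V_j\subseteq\Omega$ be the union of the sets whose bins the algorithm opens in frame $j$. Either $V_j$ is exceptional or (6) applies to it. Define

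$$u_j=\prod_{l<j}\left(1-\frac{|V_l\cup R_l|}{|\Omega|}\right).$$

Charge each selected tuple to the first $j$ with $\omega_j\in V_j$. The tuple is alive in that frame, so $\omega_l\notin V_l\cup R_l$ for all $l<j$. Hence the algorithm's profit is at most $\sum_ju_j|V_j|/|\Omega|$. On the other hand,

$$\sum_ju_j\frac{|V_j\cup R_j|}{|\Omega|}=\sum_j(u_j-u_{j+1})\le1 .$$

The first $j$ frames do not depend on $R_j$, so $R_j$ is independent of $(u_j,V_j)$. Applying (6) to the non-exceptional $V_j$, we find that the algorithm's expected profit is at most

$$\frac1{1+\gamma-O(\delta)}+\Pr[\text{some }V_j\text{ is exceptional}].$$

On a Yes instance, a $(1+\gamma-\epsilon)$-competitive algorithm has expected profit at least $\frac{1-\delta}{1+\gamma-\epsilon}$. For small $\delta$, it therefore finds an exceptional union with probability bounded below by a positive constant. On a No instance it never finds one. This implies NP = RP. ■

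With $U$ removed from $\Omega$ and $q=0$, the same argument gives an unconditional lower bound of $2$. A most profitable selection is $1$-stable, so $2$ is the optimal ratio when running time is unrestricted. The excess over $2$ in Theorems 3 and 4 is thus due entirely to the limit on computation.

## 6 Conclusions and Extensions

We showed that the optimal polynomial-time competitive ratio of Online GMC, up to an arbitrarily small $\epsilon$, is $1+r$ for deterministic algorithms and $1+\gamma$ for randomized ones. The lower bounds assume P ≠ NP and NP ≠ RP, respectively.

Apart from the initial scaling, Section 2 uses the structure of GMC only through ALG1. It therefore applies to a more general problem. In each round, a new set of items arrives with non-negative weights and a budget, and a subset within the budget must be chosen irrevocably. The objective is a monotone submodular function $P$ of all chosen items, with $P(\emptyset)=0$. A value oracle is available for sets of items that have already arrived.

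**Theorem 5** *For every fixed $\epsilon>0$, this problem has a deterministic $(1+r+\epsilon)$-competitive algorithm that uses polynomial time and polynomially many value queries. Unless P = NP, the constant $1+r$ cannot be improved by a deterministic polynomial-time algorithm.*

**Proof:** The instances of Theorem 3 are coverage instances, so the lower bound carries over.

For the algorithm, Lemma 1 again reduces the task to one round. Select all items of weight zero and pass to the residual function, which cannot harm stability. Scale so that $\frac12\le P^*\le1$, using the approximation algorithm of [18]. It remains to compute an offer against a given set $S$.

Enumerate all feasible sets $B$ of at most $1/\epsilon$ items. For each of them, put $A=P_S(B)$ and $Q=L-W(B)$, and call an item $i$ *light* if $P_B(\{i\})\le\epsilon$. Starting from $S\cup B$ and ignoring the budget, repeatedly add the light item with the largest residual profit per weight.

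After $j$ additions, let $w_j$ be the added weight and $g_j$ the added profit. Let $\rho_j$ be the largest remaining density, or $0$ if no light item remains. Define

$$X=\min_{j:\,w_j\le Q}(g_j+Q\rho_j),$$

and use the set $B$ that maximizes $A+X$.

Every feasible $O$ contains an enumerated set $B$ for which all items of $O$ are light. To find it, repeatedly add an item of $O$ whose residual profit exceeds $\epsilon$. For this $B$, submodularity gives $P_S(O)\le A+g_j+Q\rho_j$ for every $j$. So the maximum of $A+X$ bounds $P_S(O)$.

Let $g(w)$ interpolate the points $(w_j,g_j)$ linearly, and let it be constant after the last point. On $[0,Q]$ we have $Qg'(w)\ge X-g(w)$ wherever the derivative exists. Hence $g(tQ)\ge(1-e^{-t})X$ for $t\in[0,1]$. This also holds for $Q=0$, since then $X=0$.

Let $\mathrm{Tail}(t)$ be the longest greedy prefix of weight at most $tQ$, with each item labelled by its greedy gain. Every label is at most $\epsilon$, so the total label is at least $g(tQ)-\epsilon$. Let $\mathrm{Full}(t,\lambda)$ be $\mathrm{Tail}(t)$ together with the head $B$, labelled $A$. Finally, $\mathrm{Tail}(1)$ is feasible, so $\theta X-\epsilon\le1$ and $X\le2$. This is an offer, and the proof of Theorem 1 applies unchanged. ■

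For general submodular objectives, our results place the randomized threshold between $1+\gamma$ and $1+r$, assuming NP ≠ RP, but do not determine it. They also do not determine the offline threshold for multi-budget GMC. Finally, the exponents of our running times grow with $1/\epsilon$, so use in a real-time scheduler would require a much faster way to compute stable selections.

## References

[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6):1740–1766, 2011.

[4] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. In *APPROX*, 2004.

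[5] R. Cohen and L. Katzir. The generalized maximum coverage problem. *Inform. Process. Lett.*, 108(1):15–22, 2008.

[6] R. Cohen, L. Katzir, and D. Raz. An efficient approximation for the generalized assignment problem. *Inform. Process. Lett.*, 100(4):162–166, 2006.

[7] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, and M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. arXiv:2412.02492, 2024.

[8] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *STOC*, 2011.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[10] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, pages 374–385, 2009.

[11] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Program. Study*, 8:73–87, 1978.

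[12] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Math. Oper. Res.*, 36(3):416–431, 2011.

[13] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: greedy is optimal. In *SODA*, 2013. arXiv:1204.1025.

[14] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Inform. Process. Lett.*, 70(1):39–45, 1999.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

[16] D. Rawitz and A. Rosén. Online budgeted maximum coverage. In *ESA*, 2016.

[17] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 4(2):107–194, 2012.

[18] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 32(1):41–43, 2004.
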